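# Near-Optimal Sample Complexity of Quantile Arm Identification on Every Reservoir

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile arm identification is the basic fixed-confidence problem for infinitely-armed bandits. An agent draws arms from an unknown reservoir. With probability at least $1-\delta$, it must return an arm whose mean is within $\epsilon$ of the top $\alpha$ fraction. Existing bounds are nearly tight in the worst case, but can be polynomially far apart on a given reservoir. We give an explicit complexity measure and prove two results about it. The first is a lower bound for Gaussian rewards, obtained by constraining the distribution of the rank of the returned arm. The second is an algorithm that attains this bound without knowing the reservoir, up to a polylogarithmic factor that does not depend on $\delta$. Up to that factor, this settles the reservoir-dependent question left open by Aziz, Anderton, Kaufmann and Aslam (2018).

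## 1 Introduction

### 1.1 Model & Problem Formulation

A *reservoir* is a probability measure $\nu$ on $[0,1]$, possibly with atoms. Its upper quantile function is the non-increasing map
$$q(u)=\inf\{y\in[0,1]:\nu((y,1])\le u\}.$$
Arms $i=1,2,\dots$ have hidden independent *ranks* $U_i\sim\mathrm{Unif}(0,1)$ and means $\mu_i=q(U_i)$, so that $\mu_i\sim\nu$. A pull of arm $i$ returns an independent 1-sub-Gaussian reward with mean $\mu_i$, whose law is determined by $\mu_i$.

The agent is given $\alpha\in(0,1/2]$, $\epsilon\in[0,1)$ and $\delta\in(0,1/3]$, but not $\nu$. An arm is *qualified* if its mean is at least $q(\alpha)-\epsilon$. The model describes selection from a pool too large to enumerate, such as a compound library, when quality is judged relative to the pool.

**Online model and algorithms.** In each round, a possibly randomized algorithm pulls either an old arm or the next new one. At a stopping time $\tau$ it returns an arm $\hat a$, again an old arm or the next new one.

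**PAC guarantees.**

**Definition 1.** An algorithm is *$\delta$-PAC* if $\Pr_\nu(\tau<\infty,\ \mu_{\hat a}<q(\alpha)-\epsilon)\le\delta$ for every reservoir $\nu$.

Termination is not required, which only strengthens the lower bound. When $\epsilon>0$, our algorithms have $\mathbb E_\nu\tau<\infty$ on every reservoir.

**Objective.** We seek the smallest $\mathbb E_\nu\tau$ that a $\delta$-PAC algorithm can achieve on each $\nu$, and one algorithm that comes close to it on all $\nu$.

Below, $L=\log(1/\delta)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 1.2 Literature Review

We first fix notation. Let $\Delta(x,u)=q(x)-q(u)+\epsilon$. For a level $\beta\in(0,3/4]$ and $x,s\in(0,\beta/2]$, define
$$J_\beta(x,s)=\int_{\beta-s}^1\frac{du}{\Delta(x,u)^2},\qquad F_\beta(x,s)=\frac\beta s\Big(\frac1x+\frac Ls\Big)J_\beta(x,s),\qquad H_\beta=\inf_{x,s}F_\beta(x,s).\tag{1}$$
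Let $M$ be the value of $H_\alpha$ with $L$ replaced by $1$, and put $\Lambda=\log(e+M)$. Neither depends on $\delta$. Since $\epsilon\le\Delta\le2$ in (1),
$$J_\beta\ge\frac1{16},\qquad \frac1\alpha\le M\le\frac8{\alpha\epsilon^2},\qquad H_\alpha\le LM.\tag{2}$$
We assume $M<\infty$. This fails only if $\epsilon=0$ and $q$ is constant on $(0,\alpha)$.

**Table 1.** Sample complexity bounds. "LB" marks lower bounds. The last column records whether the bound is tight on every reservoir up to a power of $\Lambda$, under the conditions of Theorem 1.

| Source | Bound | Tight |
|---|---|---|
| Roy Chaudhuri and Kalyanakrishnan (2017) | $O(L^2/(\alpha\epsilon^2))$ | × |
| Aziz et al. (2018) | a reservoir-dependent multiple of $L^2$ | × |
| Roy Chaudhuri and Kalyanakrishnan (2019) | $O((L/\alpha+L^2)/\epsilon^2)$ | × |
| Gong and Sellke (2023) | $O(L\log(1/\alpha)/(\alpha\epsilon^2))$ | × |
| This work | $O(\Lambda^6H_\alpha)$ | √ |
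| LB, Roy Chaudhuri and Kalyanakrishnan (2017) | $\Omega(L/(\alpha\epsilon^2))$ in the worst case | × |
| LB, Aziz et al. (2018) | of order at most $L\sum_{1\le i<1/\alpha}\Delta(0,i\alpha)^{-2}$ | × |
| LB, this work | $\Omega(H_\alpha/\Lambda^2)$ | √ |

The problem was introduced by Roy Chaudhuri and Kalyanakrishnan (2017) and by Aziz et al. (2018). The latter gave reservoir-dependent upper and lower bounds, which do not match. Ren et al. (2019), Roy Chaudhuri and Kalyanakrishnan (2019), and Gong and Sellke (2023) then improved the dependence on $\delta$, but only through worst-case bounds.

Both sides of the earlier picture are loose. The worst-case upper bounds diverge as $\epsilon\to0$, even on easy reservoirs. The lower bound of Aziz et al. measures all gaps from the top of the support, however rare the top arms are. It also charges nothing for having a mass just below $\alpha$ near the top.

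For example, let $\epsilon=0$, and let $\nu$ put mass $\eta<\alpha$ at $1/2$ and the rest at $0$. Their lower bound is $O(L/\alpha)$, whereas
$$H_\alpha\asymp\frac1\eta+\frac{\alpha L}{(\alpha-\eta)^2}.\tag{3}$$
Appendix A verifies this. It also gives reservoirs on which the complexity grows like $\sqrt L$ over a long range of $L$.

### 1.3 Main Contribution

We show that $H_\alpha$ is the sample complexity up to a power of $\Lambda$. The lower bound applies even to an algorithm designed for the particular $\nu$.

**Theorem 1.** *Let the rewards be Gaussian with unit variance, let $\nu([0,1-\epsilon))=1$, and let $\delta\le10^{-8}$. Every $\delta$-PAC algorithm satisfies*
$$\mathbb E_\nu\tau\ge c\,H_{\alpha(1+2\sqrt\delta)}/\Lambda^2.$$
*If also $\delta\le1/(\alpha M)$, which holds whenever $\delta\le\epsilon^2/8$, then*
$$\mathbb E_\nu\tau\ge c\,H_\alpha/\Lambda^2.$$

The support condition excludes arms that are qualified merely because no mean exceeds $1$. Aziz et al. make the same kind of assumption.

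For the upper bound we design *Certify-then-Search* (Algorithm 1).

**Theorem 2.** *Algorithm 1 is $\delta$-PAC.*

**Theorem 3.** *On every reservoir, Algorithm 1 satisfies*
$$\mathbb E_\nu\tau\le CH_\alpha\log^6(e+H_\alpha/L)\le C\Lambda^6H_\alpha.$$

When $\delta$ is not small, an algorithm can use its error allowance to enlarge the level $\alpha$. The shifted level in Theorem 1 therefore reflects a real effect.

**Theorem 4.** *For Gaussian rewards there is a $\delta$-PAC algorithm with $\mathbb E_\nu\tau\le C\Lambda^6H_{\alpha(1+\delta/2)}$ on every reservoir.*

Thus, for $\delta\le\min\{10^{-8},1/(\alpha M)\}$, Algorithm 1 is within a factor $C\Lambda^8$ of every $\delta$-PAC algorithm. For all $\delta\le10^{-8}$, the same holds for the algorithm of Theorem 4 run with error probability $4\sqrt\delta$. Appendix A shows that the condition $\delta\le\epsilon^2/8$ cannot be relaxed to $\delta\le\epsilon^{0.9}$.

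The logarithms need not be paid in the worst case. A short separate argument removes the factor $\log(1/\alpha)$ left by Gong and Sellke.

**Proposition 5.** *For $\epsilon>0$ there is a $\delta$-PAC algorithm with $\mathbb E_\nu\tau\le CL/(\alpha\epsilon^2)$ on every reservoir.*

The starting point for Theorem 1 is an idea of Li and Cheung (2026). They study finitely many arms and a *known* threshold. They treat the probabilities of returning the various good arms as variables of an optimization problem. Swapping two arms bounds each variable in terms of $\mathbb E\tau$, and harmonic weights combine these bounds. We apply this idea to the density of the returned rank, which produces the $1/x$ term in (1).

Here the threshold is unknown, and the cost of certifying it depends on which arm is returned. We handle this with a second optimization problem, over alternative reservoirs. The two problems are linked through the median of the returned rank.

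### 1.4 Literature Review on Other Related Works

Swapping arguments for moderate confidence appear in Simchowitz et al. (2017) and Katz-Samuels and Jamieson (2020). Instance-wise best-arm identification with finitely many arms is treated by Aronow et al. (2026). Jamieson et al. (2016) and de Heide et al. (2021) study reservoirs with a separated top atom.

Lee and Valiant (2021) estimate the proportion $\alpha$ of one of two $\Delta$-separated types of coin to accuracy $s$, at the rate $\alpha L/(s\Delta)^2$. The second term of $F_\alpha$ is a multiscale analogue of that rate. They also measure Hellinger distance one arm at a time, as we do. Estimation of quantiles of arm means is studied by Wang et al. (2022) and Saad et al. (2026).

Our algorithm borrows three devices. Fixing a threshold before searching for an arm follows Gong and Sellke (2023). Telescoping over precision levels is the multilevel Monte Carlo idea of Giles (2008). Decreasing rejection thresholds are due to Grossman and Moshkovitz (2016).

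## 2 Lower Bound of Sample Complexity

In this section and Appendix B, the assumptions of Theorem 1 are in force. Fix a $\delta$-PAC algorithm with $T=\mathbb E_\nu\tau<\infty$. Choose $n$ with $\Pr_\nu(\tau\le n)\ge5/6$, and abort without output any run that would exceed $n$ pulls. The resulting algorithm is still $\delta$-PAC.

The rank of its output has a density $\pi$ with $5/6\le\int_0^1\pi\le1$. Set
$$\rho=\sqrt\delta+\frac1{8\sqrt{\alpha M}},\qquad\beta=\alpha(1+2\rho),$$
$$x=\min\Big\{\frac\beta{64},\ \inf\Big\{v:\int_0^v\pi\ge\frac12\Big\}\Big\},\qquad\theta=q(x)+\epsilon.$$
Then $\rho\le1/4$, $\log(1/\rho)\le2\Lambda$, $x>0$ and $\theta<1$. With probability at least $1/3$, the algorithm returns an arm of mean at most $q(x)$.

Such an arm is unqualified if more than an $\alpha$ fraction of the reservoir lies above $\theta$. So the algorithm must rule out every way of raising a total mass $\beta$ to $\theta$. Let $w(u)$ be the fraction of arms of rank $u$ that are raised. Put
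$$D(u)=\Delta(x,\max\{u,\beta/2\})\in[0,1],\qquad D_0=D(\beta/2).$$

**Lemma 6.** *We have $L\le C\Lambda T\cdot\mathrm{opt}$, where*
$$\mathrm{opt}=\inf_w\ \min\Big\{\sup_uw(u)D(u)^2,\ \ D_0^2+\frac1\beta\int_0^1w^2D^2\Big\}\quad\text{s.t.}\quad 0<w\le1,\ \ \int_0^1w=\beta.\tag{4}$$

An algorithm can weaken this constraint by returning better arms, that is, by making $x$ small. The next lemma gives the price of doing so. It is the counterpart of constraint (C5) of Li and Cheung (2026).

**Lemma 7.** *For almost every $v\le\beta/4$,*
$$\pi(v)\le\frac{16}\beta+\frac{2T}{J_\beta(v,\beta/2)}.$$

*Sketch Proof of Theorem 1.* A feasible point of (4) of the form $w=\min\{1,\gamma^2/D^2\}$ shows that, up to logarithms, $T\ge L\inf_s\beta J_\beta(x,s)/s^2$. This suffices when $x$ can be replaced by a rank of order $\beta$. Otherwise we integrate Lemma 7 over $(0,x)$. This gives a rank $v\le x$ with $T\ge J_\beta(v,\beta/2)/v$, up to a logarithm. The two bounds together control $F_\beta(v,\beta/2)$. The full proof is in Appendix B.

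## 3 Algorithm Design for the Upper Bound of the Sample Complexity

The algorithm runs in phases $r=1,2,\dots$, with parameters
$$\lambda=\lceil2L\rceil+16r,\qquad B=\lambda r^32^r.$$
It uses three subroutines. Every average below is taken over a fresh batch of pulls. A run interrupted by a budget is abandoned.

**Screen$(z,\ell)$.** Take a new arm. At levels $i=0,\dots,\ell$, pull it $8r4^i$ times and reject it if the average is below $z-2^{-i}$. An arm that is never rejected *passes*.

**Confirm$(y,g)$.** For $k=0,\dots,\lceil\log_8\lambda\rceil$, pull the current arm $18\cdot8^k/g^2$ times and reject it if the average is below $y+g(1+2^{-k})$. An arm that is never rejected *passes*.

**Certify$(\theta)$.** For each $i=0,\dots,r$, repeat Screen$(\theta,i)$ until $B$ pulls are spent. Let $m_i$ be the number of completed runs. Among them, let $\hat S_i$ be the fraction that passed and $\hat K_i$ the fraction rejected exactly at level $i$. Put
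$$S_i^+=\Big(\sqrt{\hat S_i}+\sqrt{\lambda/m_i}\Big)^2,\qquad K_i^-=\Big(\sqrt{\hat K_i}-\sqrt{\lambda/m_i}\Big)_+^2,$$
with $S_i^+=1$ and $K_i^-=0$ if $m_i=0$. *Accept* if, for some $0\le b\le\ell\le r$,
$$S_b^+-\sum_{b<i\le\ell}K_i^-\le\alpha(1-16^{-r}).\tag{5}$$

> **Algorithm 1: Certify-then-Search.** For $r=1,2,\dots$:
>
> 1. Set $\mathrm{lo}=0$ and $\mathrm{hi}=1$. Repeat $r$ times: call Certify at the midpoint of $[\mathrm{lo},\mathrm{hi}]$. Move $\mathrm{hi}$ to the midpoint if it accepts, and move $\mathrm{lo}$ there otherwise.
> 2. Set $y=\mathrm{hi}-\epsilon$. For each $\ell=0,\dots,r$, put $g=2^{-\ell}$ and repeat the following until $B$ pulls are spent. Run Screen$(y+3g,\ell)$. If the arm passes, run Confirm$(y,g)$ on it. If it passes again, return it.

The two terms of $F_\alpha(x,s)$ correspond to the two steps. Step 1 shows that at most an $\alpha$ fraction of the arms exceed a threshold near $q(x)+\epsilon$. This requires estimating a proportion to accuracy $s$. The telescoping sum (5) lets each precision level use its own number of arms, which gives a cost of about $L\alpha J_\alpha/s^2$. Step 2 examines about $1/x$ arms, at an average cost of at most about $\alpha J_\alpha/s$ each.

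The algorithm never chooses $x$ or $s$. They enter only in the analysis, which is in Appendix C.

## 4 Conclusion

The sample complexity of quantile arm identification is given by (1), up to a polylogarithmic factor independent of $\delta$. At moderate confidence the level must be shifted as in Theorems 1 and 4. We have not determined the exact logarithmic factors or the exact shift. The corresponding instance-wise problem for a finite pool is also not settled here.

## Appendix A. Detailed Literature Review

**The earlier lower bound.** Aziz et al. (2018) cut the ranks into consecutive blocks of mass $\alpha$. For Gaussian rewards, their Theorem 1 and its $\epsilon$-relaxed version assign to block $i\ge2$ a term at most $CL\,\Delta(0,(i-1)\alpha)^{-2}$. The first block contributes no more than the second. Summing gives the entry in Table 1.

**Proof of (3).** Here $J_\alpha(x,s)$ is finite exactly when $x<\eta$ and $s\le\alpha-\eta$, and then $J_\alpha\asymp1$. Taking $x$ and $s$ as large as allowed gives (3).

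**Square-root growth.** Let $\alpha=1/4$, $\epsilon=0$, $\eta\le1/16$ and $q(u)=\frac12\min\{1,(\eta/u)^{1/4}\}$. Then $J_\alpha(x,s)\ge c\max\{1,\sqrt{x/\eta}\}$, with equality up to constants for $x\le1/16$. Taking $s=1/8$ and $x\asymp1/L$ gives $H_\alpha\asymp\sqrt{L/\eta}$ for all $L\le1/\eta$. In this example $\Lambda\asymp\log(1/\eta)$.

**The condition on $\delta$.** Let $\alpha=1/4$, and put mass $1/4$ at $1/2$ and the rest at $0$. Then $J_\alpha(x,s)\ge s/\epsilon^2$, so $H_\alpha\ge2L/\epsilon^2$. Taking $s=\alpha\delta/2$ gives $H_{\alpha(1+\delta/2)}\le CL/\delta^2$. By Theorem 4, the bound $cH_\alpha/\Lambda^2$ is false for $\delta=\epsilon^{0.9}$ and small $\epsilon$.

## Appendix B. Proof of Lower Bound

### B.1 Preparation

Only arms $1,\dots,n+1$ can be pulled or returned, and all sums over $i$ run over these arms. Expectations are under $\nu$. Write $\langle y\rangle$ for the point mass at $y$, shortened to $y$ inside function arguments.

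Let $N_i$ be the number of pulls of arm $i$. Let $f_i(y)$ be the product of the $N(y,1)$ densities of its observed rewards. For a probability measure $\sigma$ on $[0,1]$, put
$$R_i(\sigma)=\frac{\int f_i\,d\sigma}{\int f_i\,d\nu}.$$

The likelihood of the history factorizes over arms, which gives two facts. First, if the means are drawn independently with $\mu_i\sim\sigma_i$, the law of the final history has density $\prod_iR_i(\sigma_i)$ with respect to its law under $\nu$. Second, under $\nu$, the conditional density of $U_i$ given the history is $u\mapsto R_i(q(u))$.

Define
$$t(\sigma)=\sum_i\mathbb E[R_i(\sigma)N_i],\qquad p(\sigma)=\sum_i\mathbb E[R_i(\sigma)\mathbf 1\{\hat a=i\}],$$
$$h(\sigma,\sigma')^2=\sum_i\mathbb E\Big(\sqrt{R_i(\sigma)}-\sqrt{R_i(\sigma')}\Big)^2.$$
The maps $t$ and $p$ are linear and finite, and
$$\int_0^1t(q(u))\,du=t(\nu)\le T,\qquad\pi(u)=p(q(u)).$$
The function $h$ obeys the triangle inequality. Its square is jointly convex, because $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is.

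**Lemma 8.** *If $\sigma$ and $\sigma'$ are supported in a common interval of length $d$, then*
$$\Big(\sqrt{p(\sigma)}-\sqrt{p(\sigma')}\Big)^2\le h(\sigma,\sigma')^2\le\frac{d^2}2\min\{t(\sigma),t(\sigma')\}.$$

*Proof.* The first inequality is the reverse triangle inequality in $L^2$, applied to the families $(\sqrt{R_i}\,\mathbf 1\{\hat a=i\})_i$.

For the second, consider point masses $y,y'$. The $i$-th summand of $h(y,y')^2$ is the squared Hellinger distance between the laws of the history given $\mu_i=y$ and given $\mu_i=y'$. It is at most their Kullback–Leibler divergence. Revealing the other means can only increase that divergence. The chain rule then bounds it by $\frac12(y-y')^2\,\mathbb E[R_i(y)N_i]$.

Hence $h(y,y')^2\le\frac12d^2t(y)$. Average over $\sigma\otimes\sigma'$ using convexity, and then exchange the roles of $\sigma$ and $\sigma'$. ∎

**Lemma 9.** *Every reservoir $\tilde\nu$ with $\tilde\nu([\theta,1])\ge\beta$ satisfies $h(\nu,\tilde\nu)^2\ge L/(480\Lambda)$.*

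*Proof.* By Lemma 8 and convexity, moving an atom at $\theta$ slightly to the right changes $h$ arbitrarily little. So we may assume $\tilde\nu((\theta,1])\ge\beta$.

Let $\nu'=\rho\nu+(1-\rho)\tilde\nu$. Then $\nu'((\theta,1])\ge(1-\rho)\beta>\alpha$. Hence every arm of mean at most $q(x)$ is unqualified under $\nu'$.

Write $R_i=R_i(\nu')\ge\rho$, $Z=-\sum_i\log R_i$ and $\phi(z)=z-1-\log z\ge0$. Since $\mathbb ER_i=1$,
$$\kappa:=\mathbb EZ=\sum_i\mathbb E\phi(R_i).$$
For $z\ge1/4$, the inequality $\log\sqrt z\ge1-1/\sqrt z$ gives $\phi(z)\le5(\sqrt z-1)^2$. For $\rho\le z\le1/4$, we have $\phi(z)\le\log(1/\rho)\le4\log(1/\rho)(\sqrt z-1)^2$. As $4\log(1/\rho)\ge5$, convexity yields
$$\kappa\le4\log(1/\rho)\,h(\nu,\nu')^2\le8\Lambda\,h(\nu,\tilde\nu)^2.\tag{6}$$

Let $\mathcal E$ be the event that an arm of mean at most $q(x)$ is returned, so that $\Pr_\nu(\mathcal E)\ge1/3$. On $\mathcal E$, put $Y=Z+\log R_{\hat a}$. Using $\nu'\ge\rho\nu$,
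$$\delta\ge\Pr_{\nu'}(\mathcal E)=\sum_i\mathbb E\Big[\mathbf 1\{\hat a=i\}\prod_{j\ne i}R_j\int_{[0,q(x)]}R_i(y)\,\nu'(dy)\Big]\ge\rho\,\mathbb E[\mathbf 1_{\mathcal E}e^{-Y}].$$

We have $\mathbb EZ_-\le\mathbb Ee^{-Z}=1$, so $\mathbb EZ_+\le\kappa+1$. Also $\log z\le1+\phi(z)$, so $\log R_{\hat a}\le1+\sum_i\phi(R_i)$. Therefore $\mathbb E[Y\mathbf 1_{\mathcal E}]\le2\kappa+2$.

Jensen's inequality conditional on $\mathcal E$ now gives $\delta\ge\frac\rho3e^{-6\kappa-6}$. Since $\rho\ge\sqrt\delta$ and $L\ge18.4$,
$$\kappa\ge\frac{L/2-7.1}6\ge\frac L{60}.$$
Combine this with (6). ∎

### B.2 Proof of Lemmas 6 and 7

*Proof of Lemma 6.* Fix a feasible $w$. Let $G=\{u:q(u)<\theta\}$ and
$$\nu_w=\nu+\int_Gw(u)\big(\langle\theta\rangle-\langle q(u)\rangle\big)\,du.$$
This is a reservoir with $\nu_w([\theta,1])\ge\beta$. By Lemma 9, it suffices to bound $h(\nu,\nu_w)^2$ by $CT$ times each of the two expressions in (4). We may assume $G$ has positive measure. For $u\in G$ we have $0<\theta-q(u)\le D(u)$.

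*First expression.* Convexity and Lemma 8 give
$$h(\nu,\nu_w)^2\le\frac12\int_GwD^2\,t(q(u))\,du\le\frac T2\sup wD^2.$$

*Second expression.* We first make the raised arms imitate arms that are already common. Let $\sigma$ be the law of $q(U)$ for $U$ uniform on $[\beta/4,\beta/2]$. It is supported in $[\theta-D_0,\theta]$. Since $\nu\ge\frac\beta4\sigma$, we have $R_i(\sigma)\le4/\beta$ and $t(\sigma)\le4T/\beta$. Put
$$\nu_1=\nu+\int_Gw(u)\big(\sigma-\langle q(u)\rangle\big)\,du.$$
By convexity and Lemma 8,
$$h(\nu_1,\nu_w)^2\le\beta\,h(\sigma,\theta)^2\le2D_0^2T.$$

To bound $h(\nu,\nu_1)$, let $Q=\int_Gw^2D^2$ and $a(u)=\beta w(u)^2D(u)^2/(4Q)$. Then
$$\int_G\big(a(u)R_i(\sigma)+R_i(q(u))\big)\,du\le2.$$
By Cauchy–Schwarz,
$$\begin{aligned}\Big(\sqrt{R_i(\nu_1)}-1\Big)^2\le\big(R_i(\nu_1)-1\big)^2&\le2\int_Gw^2\,\frac{\big(R_i(\sigma)-R_i(q(u))\big)^2}{aR_i(\sigma)+R_i(q(u))}\,du\\&\le4\int_G\frac{w^2}{\min\{a,1\}}\Big(\sqrt{R_i(\sigma)}-\sqrt{R_i(q(u))}\Big)^2du.\end{aligned}$$

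Take expectations and sum over $i$. Apply Lemma 8 on the interval $[\theta-D(u),\theta]$, using $t(\sigma)$ where $a\ge1$ and $t(q(u))$ where $a<1$. This gives
$$h(\nu,\nu_1)^2\le2\int_Gw^2D^2\Big(t(\sigma)+\frac{t(q(u))}{a(u)}\Big)du\le\frac{16QT}\beta.$$
The triangle inequality yields $h(\nu,\nu_w)^2\le32T(D_0^2+Q/\beta)$. ∎

*Proof of Lemma 7.* Suppose $\pi(v)>16/\beta$. By Markov's inequality, the set $A=\{u:\pi(u)>\pi(v)/4\}$ has measure at most $\beta/4$. For $u\in[\beta/4,1)\setminus A$, Lemma 8 gives
$$\frac{\pi(v)}4\le\frac12\Delta(v,u)^2\,t(q(u)).$$
The function $\Delta(v,\cdot)^{-2}$ is non-increasing on $[\beta/4,1)$. Therefore
$$T\ge\frac{\pi(v)}2\int_{[\beta/4,1)\setminus A}\frac{du}{\Delta(v,u)^2}\ge\frac{\pi(v)}2J_\beta(v,\beta/2).\qquad∎$$

### B.3 Proof of Theorem 1

Let $V=\inf_{0<s\le\beta/2}\beta J_\beta(x,s)/s^2$.

**Lemma 10.** *We have $1\le V<\infty$ and $\mathrm{opt}\le(5+\log V)/V$.*

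*Proof.* Since $D\le1$, we have $V\ge4(1-\beta)/\beta\ge1$. Lemma 9 with $\tilde\nu=\nu$ shows that $\nu([\theta,1])<\beta$. So $\{D=0\}$ has measure less than $\beta$, and $V<\infty$. By continuity, there is $\gamma>0$ for which $w=\min\{1,\gamma^2/D^2\}$ is feasible in (4).

Suppose $D_0>\gamma$. Then $\beta\ge\gamma^2J_\beta(x,\beta/2)\ge\gamma^2\beta V/4$. Hence $\sup wD^2=\gamma^2\le4/V$, as required.

Now suppose $D_0\le\gamma$, and let $u^*=\sup\{u:D(u)\le\gamma\}$. We have $w=1$ on $(0,u^*)$ and $w>0$ everywhere, so $s^*=\beta-u^*$ lies in $(0,\beta/2]$. Feasibility reads $\gamma^2J_\beta(x,s^*)=s^*$. Therefore
$$\int_{u^*}^1w^2D^2=\gamma^4J_\beta(x,s^*)=\frac{(s^*)^2}{J_\beta(x,s^*)}\le\frac\beta V.$$

Next, take $s\le\beta/2$ with $0<D(\beta-s)\le\gamma$. Then
$$s=\int_{\beta-s}^1w\ge D(\beta-s)^2J_\beta(x,s)\ge D(\beta-s)^2\,\frac{Vs^2}\beta.$$
So $D(\beta-s)^2\le\beta/(Vs)$. In particular $D_0^2\le2/V$, and
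$$\int_0^{u^*}D^2\le\frac\beta V+\int_0^\beta\min\Big\{1,\frac\beta{Vs}\Big\}ds=\frac\beta V(2+\log V).$$
Insert these three bounds in the second expression of (4). ∎

*Proof of Theorem 1.* Lemmas 6 and 10 give
$$LV\le C\Lambda T\log(eV).\tag{7}$$
We claim that
$$H_\beta\le C\big(LV+T\log(eV)\big).\tag{8}$$
Choose $s$ with $J:=J_\beta(x,s)\le2Vs^2/\beta$, and let $\gamma=\Delta(x,\beta-s/2)$. Monotonicity of $q$ gives $J\ge s/(2\gamma^2)$.

*Case 1: $x=\beta/64$.* Then $1/x\le32/s$, so $F_\beta(x,s)\le CLV$.

*Case 2: $q(x)-q(\beta/2)\le\gamma/2$.* For $u\ge\beta-s/2$ we have $\Delta(\beta/2,u)\ge\Delta(x,u)/2$. Hence $J_\beta(\beta/2,s/2)\le4J$, and $F_\beta(\beta/2,s/2)\le CLV$.

*Case 3: neither of the above holds.* Write $I(v)=J_\beta(v,\beta/2)$. This function is non-decreasing, and $I\ge1/2$ because $\Delta\le1$. For $u\ge\beta/2$ we have $\Delta(x,u)\ge\gamma/2$, so
$$I(x)\le J+\frac{2\beta}{\gamma^2}\le\frac{5\beta J}s\le5\beta V.$$
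Let $m=\inf_{v\le x}I(v)/v$, so that $1/2\le mx\le5V$. Since $x<\beta/64$, we have $\int_0^x\pi=1/2$. Integrating Lemma 7 gives
$$\frac14\le2T\int_0^x\min\Big\{2,\frac1{mv}\Big\}dv=\frac{2T}m\big(1+\log(2mx)\big).$$
Thus $m\le CT\log(eV)$. Finally,
$$H_\beta\le\inf_{v\le x}F_\beta(v,\beta/2)\le2m+\frac{4LI(x)}\beta,$$
which proves (8).

If $V\le M$, then (7) and (8) give $H_\beta\le C\Lambda^2T$. If $V>M$, then (7) also holds with $M$ in place of $V$, because $z/\log(ez)$ increases on $[1,\infty)$. In that case Lemma 15 and (2) give $H_\beta\le\frac32LM\le C\Lambda^2T$.

It remains to change the level. Let $\beta'=\alpha(1+2\sqrt\delta)$. Then
$$\frac{L\beta}{(\beta-\beta')^2}\ge16LM\ge H_{\beta'},$$
so Lemma 15 gives $H_\beta\ge cH_{\beta'}$. This is the first assertion. If $\delta\le1/(\alpha M)$, then
$$\frac{L\beta'}{(\beta'-\alpha)^2}\ge\frac L{4\alpha\delta}\ge\frac{H_\alpha}4,$$
so Lemma 15 gives $H_{\beta'}\ge cH_\alpha$. This is the second. ∎

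## Appendix C. Proof of Upper Bound

We prove Theorems 2 and 3 for all $\alpha\le3/4$, since Theorem 4 needs this range.

### C.1 Properties of the Subroutines

**Lemma 11.** *Run Screen$(z,\ell)$ on an arm of mean $\mu$, and let $d=\max\{z-\mu,2^{-\ell}\}$.*

1. *If $\mu\ge z$ and $\ell\le r$, the arm passes with probability at least $1-16^{-r}$.*
2. *The arm passes with probability at most $4\cdot4^{-\ell}/d^2$.*
3. *The expected number of pulls is at most $Cr(1+d^{-2})$.*

*Proof.* If $\mu\ge z$, each level rejects with probability at most $e^{-4r}$. Since $(r+1)e^{-4r}\le16^{-r}$, item 1 follows.

If $2^{-i}\le(z-\mu)/2$, level $i$ is passed with probability at most $\exp(-4^i(z-\mu)^2)$. This gives item 2 when $d>2\cdot2^{-\ell}$. Otherwise item 2 is trivial.

For item 3, level $0$ and the levels with $2^{-i}>d/4$ cost at most $Cr(1+d^{-2})$ in total. Any other level $i$ is reached with probability at most $\exp(-4^{i-1}d^2)$. These levels contribute at most $\sum_i8r4^i\exp(-4^{i-1}d^2)\le Cr/d^2$. ∎

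**Lemma 12.** *Run Confirm$(y,g)$ on an arm of mean $\mu$, and let $N$ be its number of pulls.*

1. *If $\mu\le y$, the arm passes with probability at most $e^{-\lambda}$.*
2. *If $\mu\ge y+3g$, it passes with probability at least $0.99$.*
3. *For every $\mu$, we have $N\le C\lambda/g^2$ and $\mathbb E[N\mathbf 1\{\text{rejected}\}]\le C/g^2$.*

*Proof.* The $k$-th average deviates by $g$ in a given direction with probability at most $\exp(-9\cdot8^k)$. Applying this to the last batch gives item 1, and summing over $k$ gives item 2.

The bound on $N$ is a geometric sum. Rejection at step $k\ge1$ forces average $k-1$ to exceed average $k$ by more than $g2^{-k}$. Their difference is centered and sub-Gaussian with variance proxy $g^2/(2\cdot8^k)$. So this event has probability at most $\exp(-2^k)$, whatever $\mu$ is. Since $\sum_k8^k\exp(-2^k)<\infty$, item 3 follows. ∎

Consider a call Certify$(\theta)$. Let $S_i$ be the probability that a new arm passes Screen$(\theta,i)$. For $i\ge1$, let $K_i=S_{i-1}-S_i$ be the probability that it is rejected exactly at level $i$. Call the run *accurate* if each $\sqrt{\hat S_i}$ and $\sqrt{\hat K_i}$ is within $\sqrt{\lambda/m_i}$ of $\sqrt{S_i}$ and $\sqrt{K_i}$ respectively.

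By Chernoff's bound and $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$, one such estimate with a fixed sample size fails with probability at most $2e^{-\lambda}$. A union bound over the sample sizes $m\le B$ shows that a call is inaccurate with probability at most $4(r+1)Be^{-\lambda}$. We also record that
$$5(r+1)^2Be^{-\lambda}\le64^re^{-\lambda/2}\le40^{-r}\delta.\tag{9}$$

### C.2 Proof of Theorems 2 and 3

*Proof of Theorem 2.* Suppose an accurate call Certify$(\theta)$ accepts, with indices $b,\ell$ in (5). By Lemma 11,
$$(1-16^{-r})\,\nu([\theta,1])\le S_\ell=S_b-\sum_{b<i\le\ell}K_i\le\alpha(1-16^{-r}).$$
Hence $\theta\ge q(\alpha)$. So if all calls in a phase are accurate, then $y\ge q(\alpha)-\epsilon$.

Phase $r$ makes $r$ calls to Certify and at most $(r+1)B$ calls to Confirm. By Lemma 12 and (9), it returns an arm of mean at most $q(\alpha)-\epsilon$ with probability at most $40^{-r}\delta$. Summing over $r$ gives
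$$\Pr_\nu\big(\tau<\infty,\ \mu_{\hat a}\le q(\alpha)-\epsilon\big)\le\delta,\tag{10}$$
which is slightly stronger than required. ∎

For Theorem 3, fix $x,s$ with $F:=F_\alpha(x,s)\le2H_\alpha$. Put
$$J=J_\alpha(x,s),\qquad W=\frac{\alpha J}{s^2},\qquad\gamma=\Delta(x,\alpha-s/2),\qquad\theta^*=q(x)+\epsilon-\frac\gamma2.$$
Since $J\ge s/(2\gamma^2)$ and $J\ge1/16$, we have $\theta^*>0$ and
$$\epsilon\le\gamma\le2,\qquad\frac1{\gamma^2}\le\frac{2J}s\le W\le\frac FL,\qquad\frac\alpha s\le16W.\tag{11}$$
Call phase $r$ *large* if $2^r\ge C_0F/L$, where $C_0$ is a sufficiently large universal constant. In the next two lemmas, the constants $C$ do not depend on $C_0$.

**Lemma 13.** *In a large phase, a call Certify$(\theta)$ with $\theta\ge\theta^*$ accepts with probability at least $1-5(r+1)Be^{-\lambda}$.*

*Proof.* Let $c_i$ be the expected cost of Screen$(\theta,i)$. For $u\ge\alpha-s/2$ we have $\theta-q(u)\ge\Delta(x,u)/2$. Integrating Lemma 11 over the rank gives
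$$S_i\le\alpha-\frac s2+16\cdot4^{-i}J,\qquad c_i\le Cr(\alpha4^i+J).\tag{12}$$

*Choice of levels.* Let $b$ be the least integer with $\alpha4^b\ge16J$. Then $b\ge1$, $\alpha4^b<64J$ and $S_b\le2\alpha$. Also $c_i\le Cr\alpha4^i$ for $i\ge b$.

Let $\ell$ be the least integer $\ell\ge b$ with $S_\ell\le\alpha-s/4$. Minimality and (12) give $4^\ell\le256J/s\le128W$, so $\ell\le r$. Put $\zeta=\alpha-S_\ell\ge s/4$. For $b<i\le\ell$,
$$K_i\le S_{i-1}-S_\ell\le64\cdot4^{-i}J+\zeta.$$
Using $\alpha J=Ws^2$, we obtain
$$c_i\le CrW\zeta\ \ (b\le i\le\ell),\qquad S_bc_b\le CrW\zeta^2,\qquad K_ic_i\le CrW\zeta^2\ \ (b<i\le\ell).\tag{13}$$

*Number of completed runs.* Fix $i\le\ell$. One run costs at most $\bar n=11r4^i$, and $B\ge2\lambda\bar n$ in a large phase. Let $m=\lfloor B/(4c_i)\rfloor\ge B/(8c_i)$. Since $e^z\le1+2z$ on $[0,1]$, the first $m$ runs cost more than $B$ with probability at most $\exp((2mc_i-B)/\bar n)\le e^{-\lambda}$.

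So, with the probability stated in the lemma, the call is accurate and $\lambda/m_i\le8c_i/(r^32^r)$ for all $i\le\ell$.

*Acceptance.* On this event, (13) and $W\le2^r/C_0$ give
$$\begin{aligned}S_b^+-\sum_{b<i\le\ell}K_i^-&\le S_\ell+\frac{4\lambda}{m_b}+4\sqrt{\frac{\lambda S_b}{m_b}}+4\sum_{b<i\le\ell}\sqrt{\frac{\lambda K_i}{m_i}}\\&\le\alpha-\zeta+\frac{C\zeta}{\sqrt{C_0}}\le\alpha-\frac s8.\end{aligned}$$
By (11), $\alpha16^{-r}\le s/8$. Hence (5) holds. ∎

**Lemma 14.** *In a large phase with $y\le q(x)-\gamma/4$, Step 2 returns an arm with probability at least $7/8$.*

*Proof.* Since $q(x)-y\le2$, there is $\ell\ge0$ such that $g=2^{-\ell}$ satisfies $3g\le q(x)-y<6g$. Then $g>\gamma/24$, so $\ell\le r$ by (11). We analyze the loop for this $\ell$ as if it had no budget.

Put $z=y+3g\le q(x)$. Every arm of rank at most $x$ has mean at least $z$. By Lemmas 11 and 12, each new arm is therefore returned with probability at least $x/2$.

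Let $d(u)=\max\{z-q(u),g\}$. Since $\epsilon\le\gamma<24g$,
$$\Delta(x,u)\le z-q(u)+27g\le28\,d(u).$$
Charge each arm for its Screen, and also for its Confirm if Confirm rejects it. By Lemmas 11 and 12, an arm of rank $u$ has expected charge at most $Cr(1+d(u)^{-2})$. Averaging over $u$ and using (11), the expected charge per arm is at most
$$Cr\Big(1+\frac\alpha{\gamma^2}+J\Big)\le\frac{Cr\alpha J}s.$$

By Wald's identity, the expected number of pulls until an arm is returned is at most
$$\frac{Cr\alpha J}{xs}+\frac{C\lambda}{g^2}\le C(rF+\lambda W)\le\frac{CB}{C_0}.$$
Markov's inequality completes the proof. ∎

*Proof of Theorem 3.* Consider a large phase. By Lemma 13 and (9), with probability at least $7/8$ every call with $\theta\ge\theta^*$ accepts. Then $\mathrm{lo}\le\theta^*$ throughout Step 1, and at its end
$$\mathrm{hi}\le\theta^*+2^{-r}\le\theta^*+\gamma/4.$$
So Lemma 14 applies. Each large phase, once reached, therefore stops with probability at least $3/4$.

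Phase $r$ uses at most $(r+1)^2B\le CLr^62^r$ pulls. The first large phase $r_0$ satisfies $2^{r_0}\le CH_\alpha/L$. Hence
$$\mathbb E_\nu\tau\le CL\sum_{r\ge1}r^62^r4^{-(r-r_0)_+}\le CLr_0^62^{r_0}\le CH_\alpha\log^6(e+H_\alpha/L).\qquad∎$$

### C.3 Proof of Theorem 4

Let $\beta=\alpha(1+\delta/2)$. Alternate pulls between two independent copies of Algorithm 1, with parameters $(\alpha,\epsilon,\delta/4)$ and $(\beta,0,\delta/4)$. Return the first output.

*Correctness.* Consider the second copy run alone. Given the past, a new arm in Step 2 is returned exactly when enough budget remains and all its batch averages clear fixed thresholds. For Gaussian rewards, this probability is non-decreasing in the arm's mean.

Summing over the arms, the returned rank has a non-increasing density. This density is therefore at most $1/\alpha$ on $(\alpha,1)$. So the rank falls in $(\alpha,\beta)$ with probability at most $\delta/2$. By (10), it is at least $\beta$ with probability at most $\delta/4$. Arms of rank at most $\alpha$ are qualified. Adding the error $\delta/4$ of the first copy gives at most $\delta$.

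*Cost.* Let $H_\beta^0$ be $H_\beta$ computed with $\epsilon=0$. We show that $\min\{H_\alpha,H_\beta^0\}\le CH_\beta$. Take $x,s\le\beta/2$, and put $J=J_\beta(x,s)$ and $\gamma=\Delta(x,\beta-s/2)$.

- If $\gamma\ge2\epsilon$, then $q(x)-q(u)\ge\Delta(x,u)/2$ for $u\ge\beta-s/2$. The pair $(x,s/2)$ gives $H_\beta^0\le16F_\beta(x,s)$.
- If $\gamma<2\epsilon$, then $J\ge s/(8\epsilon^2)$. So $J_\alpha(x/2,\alpha/2)\le\beta/\epsilon^2+J\le9\beta J/s$, and $H_\alpha\le36F_\beta(x,s)$.

Replacing $\delta$ by $\delta/4$ changes $L$ by a bounded factor. Apply Theorem 3 to the better copy, and use $H_\beta\le\frac32LM$ to bound the logarithm. ∎

### C.4 Proof of Proposition 5

Median Elimination (Even-Dar et al., 2002) finds, among $k$ arms, one within $\epsilon/4$ of the best with probability $0.99$, using at most $Ck/\epsilon^2$ pulls. Its analysis needs only sub-Gaussian tails.

As in Roy Chaudhuri and Kalyanakrishnan (2019), we apply it to batches of new arms. A *pick* applies it to $\lceil3/\alpha\rceil$ new arms. The mean $Y$ of the picked arm satisfies
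$$\Pr(Y\ge q(\alpha)-\epsilon/4)\ge1-e^{-3}-0.01\ge0.94.$$
Choose $m$ with $\Pr(Y>m)\le1/4\le\Pr(Y\ge m)$.

Repeat the following round independently until an arm is returned.

1. Make $\lceil CL\rceil$ picks. Estimate each picked mean to within $\epsilon/8$ with probability $0.99$. Let $\theta$ be the median of the estimates.
2. Make one more pick. Estimate its mean to within $\epsilon/8$ with probability $1-\delta/20$. Return it if the estimate is at least $\theta-\epsilon/4$.

By Hoeffding's inequality, $q(\alpha)-3\epsilon/8\le\theta\le m+\epsilon/8$ except with probability $\delta/20$. Suppose this holds and the last estimate is accurate. Then any returned arm is qualified, and the last pick is returned whenever its mean is at least $m$.

So a round errs with probability at most $\delta/10$ and stops with probability at least $1/4-\delta/10\ge1/5$. Each round costs at most $CL/(\alpha\epsilon^2)$ pulls, and the expected number of rounds is at most five. ∎

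## Appendix D. Technical Lemma

**Lemma 15.** *If $\beta'<\beta\le\min\{3\beta'/2,\,3/4\}$, then*
$$\frac1{64}\min\Big\{H_{\beta'},\ \frac{L\beta}{(\beta-\beta')^2}\Big\}\le H_\beta\le\frac32H_{\beta'}.$$

*Proof.* A pair $(x,s)$ that is admissible for $\beta'$ is admissible for $\beta$, and $J_\beta(x,s)\le J_{\beta'}(x,s)$. This gives the upper bound.

Now let $(x,s)$ be admissible for $\beta$. If $s\le2(\beta-\beta')$, then $J_\beta\ge1/16$ gives
$$F_\beta(x,s)\ge\frac{L\beta}{64(\beta-\beta')^2}.$$
Otherwise $\beta'-s/2\ge\beta-s$. The pair $(x/2,s/2)$ is admissible for $\beta'$, and $J_{\beta'}(x/2,s/2)\le J_\beta(x,s)$. Hence $H_{\beta'}\le4F_\beta(x,s)$. ∎
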